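# Learning To Cooperate in a Large Group: What Satisficing Agents Agree On, and When

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisficing agents who lower their aspirations slowly enough are expected to reach full cooperation in the multi-agent social dilemma of Stimpson and Goodrich. We ask what they agree on when the group is too large for this. We study $N\to\infty$ agents with random initial actions, a common high initial aspiration, and a learning rate $\lambda$ such that $1-\lambda=e^{-cN+o(N)}\le N^{-3}$. Each game has a computable threshold $c_*$. For $c>c_*$ we prove that play converges in time $e^{cN+o(N)}$ and that, except at finitely many $c$, the final contributions follow an explicit truncated geometric law. The truncation can lie below the endowment: if $c\ge\log2$ and the temptation to defect is strong enough, almost all agents give exactly $\min(M,\lfloor e^c\rfloor-1)$ of their $M$ units. For $c\le c_*$, under a regularity condition, aspirations stall and convergence still takes time $e^{c_*N+o(N)}$. The condition holds for all but countably many two-action games with $c_*>0$.

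## 1. Introduction

A satisficing agent repeats its action while its reward meets an aspiration level, and otherwise chooses again at random. Its aspiration is a moving average of its rewards. Stimpson and Goodrich (2003) applied this rule to a social dilemma with $N$ agents and contributions $0,\dots,M$. They announced that a suitable learning rate makes mutual cooperation likely in self-play. They also observed that, at a fixed learning rate, the average reward falls toward one half as $N$ grows, and they described the choice of learning rate as a tradeoff between quality and speed.

In this paper, we compute that tradeoff for large groups whose members start with the same high aspiration. Writing $1-\lambda\approx e^{-cN}$, we find the convergence time and the distribution of the final contributions (Theorem 6.1). Two effects appear that the picture of a blind search with falling aspirations does not predict.

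First, the group can impose a cap on itself. Blind search finds unanimity on one unit no sooner than unanimity on $M$ units. When temptation is strong, satisficing agents find it exponentially sooner and stay there. As $c$ grows, the cap rises one unit at a time and the average reward jumps.

Second, the tradeoff can end. In the games we call regular, aspirations stop falling at a level where agreement is still exponentially unlikely. Reducing $c$ below $c_*$ then leaves the exponent of the convergence time unchanged.

## 2. Related Literature

The algorithm descends from (Karandikar et al., 1998) and (Stimpson et al., 2001), which treat two players. Efficiency results for related rules appear in (Cho & Matsui, 2005) for two players, and in (Chasparis et al., 2013; Marden et al., 2014) for many. These results, like the self-play claim of (Stimpson & Goodrich, 2003), fix the number of players before a step size or noise level is sent to zero. We let group size and learning rate vary together.

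The idea that aspiration learners cooperate by stumbling into a mutually satisfying outcome is the stochastic collusion of (Macy, 1991; Macy & Flache, 2002). Large populations with adaptive aspirations and pairwise matching are studied in (Palomino & Vega-Redondo, 1999). Multi-player games with fixed aspirations are studied in (Du et al., 2014; Foster et al., 2026). The "cooperation ceiling" of the last paper bounds stationary cooperation under imitation and is unrelated to our caps. We know of no earlier determination of the time exponent or the final contributions for satisficing in this game.

Our tools are Cramér's theorem (Dembo & Zeitouni, 1998), the inequalities of Hoeffding and Azuma, and averaging in the style of stochastic approximation (Kushner & Yin, 2003). Fixing all random draws in advance is a familiar device, used for example in (Moser & Tardos, 2010).

## 3. The Social Dilemma and the Algorithm

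Fix an integer $M\ge1$ and a *temptation* $k\in(0,1)$, and let $N>1/k$. Agent $i$ contributes $u_i\in\{0,\dots,M\}$. If $x$ is the mean contribution, its reward is
$$R_i=\frac{x-ku_i}{M(1-k)},$$
so the average reward is $\overline R=x/M$. We multiply rewards and aspirations by $M(1-k)$ and put $\varepsilon=1-\lambda$. At each time $t$:

1. Agent $i$ is *satisfied* if $x(t)-ku_i(t)\ge a_i(t)$.
2. Satisfied agents repeat their actions. The others draw new ones, independently and uniformly from $\{0,\dots,M\}$.
3. Aspirations become $a_i(t+1)=\lambda a_i(t)+\varepsilon\,(x(t)-ku_i(t))$.

A *restart* is a time at which nobody is satisfied. The *agreement time* $\tau$ is the first time at which everybody is satisfied. After $\tau$ no action changes.

We assume throughout that initial actions are independent and uniform, that all agents start with the same fixed aspiration $a(0)>M(1-k)$, and that
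$$\varepsilon\le N^{-3},\qquad N^{-1}\log(1/\varepsilon)\to c\in[0,\infty). \tag{1}$$
We write $\bar a$ for the mean aspiration and $D=\max_i|a_i-\bar a|$. The symbol $C$ denotes positive constants independent of $N$ and $t$. "Whp" means with probability tending to one as $N\to\infty$. Aspirations are bounded and move by at most $C\varepsilon$ per step.

**Lemma 3.1** *A joint action is Pareto efficient among pure joint actions if and only if fewer than $kN$ agents contribute less than $M$.*

**Proof.** Let $n$ agents contribute less than $M$. If $n\ge kN$ and each of them adds a unit, nobody loses and total reward rises. Conversely, let $d$ be a Pareto-improving change with mean $\bar d$. Summing the gains gives $\bar d>0$. Hence $k\max_i d_i\le\bar d\le(n/N)\max_i d_i$, and $n\ge kN$. ∎

## 4. Agreements and Cycles

### 4.1 The Best Agreement Within Reach

For $j\ge0$ define
$$\Lambda_j(\beta)=\log\frac1{j+1}\sum_{v=0}^je^{\beta v},\qquad y_j(c)=\inf_{\beta>0}\frac{c+\Lambda_j(\beta)}{\beta}.$$
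This is the inverse of the Cramér rate function of the uniform law on $\{0,\dots,j\}$. It increases continuously and strictly from $j/2$ to $j$ on $[0,\log(j+1)]$, and equals $j$ afterwards. By Cramér's theorem, if $c>0$ and $y<y_j(c)$, then $N$ such uniform variables have mean at least $y$ with probability at least $e^{-c'N}$, for some $c'<c$ and all large $N$.

For $0<c<\log(j+1)$ the infimum is attained at a unique $\beta_j(c)$, and we set
$$\pi_{j,c}(v)\propto e^{\beta_j(c)v},\qquad v=0,\dots,j.$$
For $c\ge\log(j+1)$, let $\pi_{j,c}$ be the point mass at $j$. In both cases its mean is $y_j(c)$. Put
$$B(c)=\max_{0\le j\le M}\big(y_j(c)-kj\big),\qquad b_0=B(0)=M\max(\tfrac12-k,0). \tag{2}$$
A unique maximizer in (2) is called the *cap* at $c$.

**Lemma 4.1** *If $k\le\frac12$, the cap is $M$ for every $c>0$. If $k>\frac12$, there are numbers $0<c_1<c_2<\cdots$, depending only on $k$, such that for $c\notin\{c_1,\dots,c_M\}$ the cap is the number of $j\le M$ with $c_j<c$.*

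**Proof.** For $0<c<\log(j+1)$ we have $y_j'=1/\beta_j$ and $c=\int_0^{\beta_j}s\Lambda_j''(s)\,ds$, where
$$\Lambda_j''(s)=\frac1{4\sinh^2(s/2)}-\frac{(j+1)^2}{4\sinh^2((j+1)s/2)}.$$
This expression increases strictly with $j$, so $\beta_j<\beta_{j-1}$ wherever both are defined. Thus $y_j-y_{j-1}$ increases strictly from $\frac12$ to $1$ on $[0,\log(j+1)]$. This settles $k\le\frac12$. For $k>\frac12$, define $c_j$ by $y_j(c_j)-y_{j-1}(c_j)=k$.

The function $\varphi(s)=\log((e^s-1)/s)$ is strictly convex. With $n=j+1$ and $s=n\beta$,
$$y_j(c)=\inf_{s>0}\frac{n(c+\varphi(s))-n\varphi(s/n)}{s}.$$
For each $s$ the numerator is strictly concave in $n$. At $c=c_j$ the infimum is attained, so $y_{j+1}-y_j<y_j-y_{j-1}=k$ there. Hence $c_{j+1}>c_j$. ∎

### 4.2 Where Aspirations Stall

Consider an infinite group whose aspirations are frozen at $b>b_0$. A *$b$-cycle* describes its play from one restart to the next. It consists of distributions $p_1,\dots,p_n$, with means $x_m$, and cutoffs $\theta_m\in\{-1,\dots,M\}$, such that:

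- $p_1$ is uniform, and $n$ is the first index with $\theta_n=-1$;
- $x_m-kv\ge b$ for actions $v\le\theta_m$, and $x_m-kv\le b$ for actions $v>\theta_m$;
- $p_{m+1}$ is obtained from $p_m$ by spreading the mass $q_m$ above $\theta_m$ uniformly over all actions.

Ties may be broken either way. We call $b$ *critical* if some $b$-cycle has a tie $x_m-kv=b$. Otherwise the $b$-cycle is unique.

By induction, each $p_m(v)$ is nonincreasing in $v$. Also $p_{m+1}(0)=p_m(0)+q_m/(M+1)$ for $m<n$. Therefore
$$k\theta_m+b\le x_m\le\theta_m/2+Mq_m\quad(m<n),\qquad\sum_{m<n}q_m\le M. \tag{3}$$
It follows that $Mq_m\ge b-b_0$ and $n\le1+M^2/(b-b_0)$. So for each $h>0$, only finitely many cycles and critical values occur in $[b_0+h,\infty)$.

Let $g(b)$ be the largest average reward $(1-k)\frac1n\sum_mx_m$ of a $b$-cycle. The function $g$ is upper semicontinuous, and locally constant away from critical values. Define
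$$b_*=\sup\big(\{b_0\}\cup\{b>b_0:g(b)\ge b\}\big),\qquad c_*=\max\{c\ge0:B(c)\le b_*\}.$$
If $b_*>b_0$, the supremum is attained. Since $x_m\le M/2$ and $x_n\le b$, we always have
$$b_*<(1-k)M/2. \tag{4}$$
In particular, $c_*<\log(M+1)$.

The game is *regular* if $b_*>b_0$, $b_*$ is not critical, and $b_*/(1-k)$ is not an integer. In that case $g=b_*$ near $b_*$, and $c_*>0$. Moreover $B(c)<b_*$ for $c<c_*$, because $B$ can be constant on an interval only at a value $j(1-k)$.

## 5. The Speed of the Search

Generate all actions from one stream of independent uniform draws. The first $N$ draws are the initial actions, and dissatisfied agents take the next unused draws in order of index. Let $s(t)$ be the number of draws used to form the actions up to time $t$. Let $N_v$ be the number of agents playing $v$ at time $t$, and let $Z_v(\ell)$ count the value $v$ among the last $\ell$ of these $s(t)$ draws. Put $K=2(M+1)N$.

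Let $\sigma$ be the first time that two aspirations differ by more than $k$. Before $\sigma$, if an agent is dissatisfied, then so is everybody who contributes strictly more.

**Lemma 5.1** *For $t\le\sigma$ there are integers $s(t)=m_{-1}\ge m_0\ge\dots\ge m_M\ge0$ such that $Z_v(m_v)\le N_v\le Z_v(m_{v-1})$ for all $v$.*

**Proof.** Let $t_v$ be the last time before $t$ at which an agent playing at most $v$ was dissatisfied. Put $m_v=s(t)-s(t_v)$, or $m_v=s(t)$ if there is no such time. Every $v$ among the last $m_v$ draws is still held, which gives the lower bound. At time $t_{v-1}$, if it exists, every agent playing $v$ was dissatisfied. This gives the upper bound, which is otherwise trivial. ∎

**Lemma 5.2** *Let $f$ be nondecreasing on $\{0,\dots,j\}$, and let $T\ge1$. The probability that at some time $t\le\min(T,\sigma)$ all contributions are at most $j$ and*
$$\frac1N\sum_if(u_i)\ge z+\log\frac1{j+1}\sum_{v=0}^je^{f(v)} \tag{5}$$
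*is at most $CTN^{M+2}e^{-zN}$.*

**Proof.** Each $Z_v$ increases in unit steps. So by Lemma 5.1, at such a time there are $\ell_0\ge\dots\ge\ell_j$ with $N_v=Z_v(\ell_v)$ for $v\le j$.

Fix a stream position $s\le N(T+1)$ and such a sequence with $\ell_0\le s$. Say that the $d$th draw backwards from $s$ is *counted* if its value $v$ satisfies $v\le j$ and $d\le\ell_v$. We bound the probability that exactly $N$ draws are counted and that their values satisfy (5).

Given which draws are counted, their values are independent, and each is uniform on an initial segment of $\{0,\dots,j\}$. The mean of $e^f$ over such a segment is at most its mean over $\{0,\dots,j\}$. By Markov's inequality, (5) therefore has conditional probability at most $e^{-zN}$.

All zeros among the last $\ell_0$ draws are counted. So the probabilities of counting exactly $N$ draws, summed over all sequences, total at most
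$$\sum_{\ell\ge0}(\ell+1)^M\,P\big[\mathrm{Bin}(\ell,\tfrac1{M+1})\le N\big]\le CN^{M+1},$$
where Hoeffding's inequality handles $\ell\ge K$. Summing over $s$ finishes the proof. ∎

Taking $f(v)=\beta v$ with $\beta$ nearly optimal gives the following. For fixed $c'\ge0$, whp every joint action played at a time $t\le\min(e^{c'N+o(N)},\sigma)$ satisfies
$$x\le y_J(c')+o(1),\qquad J=\max_iu_i. \tag{6}$$
The next lemma shows that the algorithm attains this speed.

**Lemma 5.3** *Let $c'>0$ and $b<B(c')$. There is $c''<c'$ such that, for large $N$, a restart with all aspirations at most $b$ is followed by agreement within $K$ steps with conditional probability at least $e^{-c''N}$.*

**Proof.** Choose $j$ and $y$ with $kj+b<y<y_j(c')$. For this proof, give each agent its own sequence of draws. Let $v_i$ be agent $i$'s first draw that is at most $j$, and let $G_i$ be its position. The $v_i$ are uniform on $\{0,\dots,j\}$ and independent of the $G_i$, and $P[\sum_iG_i\le K]\ge\frac12$. By Cramér's theorem, with probability at least $e^{-c''N}$ we have both $\sum_iG_i\le K$ and $\frac1N\sum_iv_i\ge y$.

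On this event, an agent plays more than $j$ until it reaches $v_i$. Aspirations move by $o(1)$ in $K$ steps. By induction, $x\ge y$ throughout these steps, and an agent that reaches $v_i$ earns at least $y-kj$ and stays. Every step before agreement uses a draw, and at most $K$ draws are used. ∎

## 6. Satisficing in a Large Group

### 6.1 Intuition Behind the Argument

Aspirations fall on the time scale $1/\varepsilon=e^{cN+o(N)}$. By Section 5, the highest common aspiration that the search can meet in that time is $B(c)$. If $B(c)>b_*$, the descent ends there in an agreement. Otherwise aspirations stall at $b_*$, and the group must wait for time $e^{c_*N+o(N)}$.

The difficulty is that each agent has its own aspiration. Near a critical value, agents with almost equal aspirations may act differently, and their differences can grow at rate $\sqrt N$ on the slow time scale. We show that the group spends only $N^{-1/2+o(1)}$ units of slow time there, which is too little to separate them.

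### 6.2 Theorem

Put $\hat c=\max(c,c_*)$ and fix a small $h>0$. We treat two cases.

- **Case I:** $c>c_*$. We take $B(c)>b_*+4h$ and define the *floor* as $b_*+h$.
- **Case II:** $c\le c_*$ and the game is regular. We take $[b_*-3h,b_*+3h]$ inside $(b_0,M(1-k))$ and free of critical values. The floor is $b_*-2h$.

In both cases the floor is at least $b_0+h$. Let $\zeta$ be the first time $t$ at which $t=\tau$, or $t\ge e^{(\hat c+1)N}$, or $D(t)>N^{-3/4}$, or $\bar a(t)$ is below the floor. For large $N$ we have $\zeta\le\sigma$. Call a time *typical* if $N_{v+1}\le N_v+N^{3/4}$ for all $v<M$.

**Lemma 6.1** *Whp, every interval of $\lceil1/\varepsilon\rceil$ times contains at most $N^{-0.9}/\varepsilon$ atypical times before $\zeta$.*

**Proof.** Call a stream position $s$ *bad* if either of the following holds, with windows ending at $s$:

- $Z_{v+1}(m)>Z_v(m)+N^{3/4}$ for some $v$ and some $m\le\min(s,K)$;
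- $s\ge K$ and $Z_0(K)\le N$.

By Hoeffding's inequality this has probability at most $p=e^{-\sqrt N/C}$. If $s(t)$ is not bad, Lemma 5.1 gives $m_0\le K$ and
$$N_{v+1}\le Z_{v+1}(m_v)\le Z_v(m_v)+N^{3/4}\le N_v+N^{3/4},$$
so $t$ is typical.

Times before $\tau$ have distinct positions, and those in our interval lie in a range of length $2N/\varepsilon$. Positions congruent modulo $K$ are bad independently, and each class has at most $2/\varepsilon$ members in the range. If the bound fails, some class has at least $r=\lceil N^{-0.9}/(K\varepsilon)\rceil\ge N^{1.1}/C$ bad members. This has probability at most $K(CN^2p)^r\le e^{-N^{1.5}}$. There are only $e^{O(N)}$ ranges to consider. ∎

Let $w=N^{-1/2}(\log N)^{2/3}$, and let $E_t$ denote expectation given play up to time $t$. Call $t$ *delicate* if $\bar a(t)$ is within $2C_0w$ of a critical value, where $C_0$ is fixed in the next proof. Let $b'(t)$ be that critical value if $t$ is delicate, and $\bar a(t)$ otherwise.

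**Lemma 6.2** *There is a constant $L$ such that the following hold at every typical $t<\zeta$, with $\Delta=D(t)+1/N$.*

*(a) A restart occurs in $\{t+1,\dots,t+L-1\}$ with conditional probability $1-O(1/N)$.*

*(b) $|E_t[u_i(t+L)-x(t+L)]|\le C/N+C\sqrt N\,\Delta\,\mathbf 1\{t\text{ delicate}\}$ for every $i$.*

*(c) For fixed $Q$, put $\Gamma_t=E_t\big[\frac{1-k}Q\sum_{s=1}^Qx(t+s)\big]$. Then $\Gamma_t\le g(b'(t))+C/Q+o(1)$, with $C$ independent of $Q$. If $t$ is not delicate, then also $\Gamma_t\ge g(b'(t))-C/Q-o(1)$.*

**Proof.** Put $b=\bar a(t)$ and consider a bounded number of steps after $t$. All aspirations stay within $\Delta\le2N^{-3/4}$ of $b$. We discard the event that, in one of these steps, the number of new draws of some value differs from its conditional mean by more than $Nw$. Its probability is smaller than any power of $N$.

If an agent playing $v+1$ is satisfied, so are all those playing $v$. Hence the inequalities $N_{v+1}\le N_v+O(N^{3/4})$ persist. Let $q$ be the dissatisfied fraction. If $q<1$ and $j$ is the largest action of a satisfied agent, then as in (3),
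$$kj+b-\Delta\le x\le j/2+Mq+o(1).$$
Since $b\ge b_0+h$, we obtain $q\ge\kappa:=\min(h/(2M),1)$ at every step. This has two consequences.

First, $N_0$ grows by at least $\kappa N/(2(M+1))$ per step unless an agent playing $0$ is dissatisfied. So for some constant $L_0$, such an agent exists at least once in any $L_0$ consecutive times.

Second, call $s>t$ a *near tie* if $|x(s)-kv-b|\le\Delta$ for some action $v$. Given the past, $Nx(s)$ is a constant plus at least $\kappa N$ uniform draws. By the local limit theorem, its atoms have mass at most $C/\sqrt N$. A near tie therefore has conditional probability at most $C\sqrt N\Delta\le CN^{-1/4}$.

At a time that is not a near tie, every agent acts as if its aspiration were $b$. In particular, if an agent playing $0$ is dissatisfied then, the time is a restart. Thus $4L_0$ steps without a restart require four near ties. This proves (a) with $L=4L_0+1$.

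Now follow the play after the first restart $\rho>t$. Until a near tie occurs, each passage from one restart to the next has at most $L_0$ steps and defines a sequence of cutoffs. These cutoffs generate distributions $p_m$ as in Section 4.2. By induction the empirical distributions are within $O(w)$ of the $p_m$, so $|x-x_m|\le C_0w$ for a constant $C_0$.

Suppose $t$ is not delicate. Every number $x_m-kv$ of the $b$-cycle is more than $2C_0w$ from $b$, since otherwise the nearest one would be a critical value that close to $b$. By induction, play follows this cycle and has no near tie.

Suppose $t$ is delicate. A near tie occurs with probability at most $C\sqrt N\Delta=o(1)$. Without one, the cutoffs satisfy the inequalities of a $b'(t)$-cycle up to an error $3C_0w$. Cutoff sequences of length at most $L_0$ generate only finitely many numbers $x_m-kv$. For large $N$, the inequalities therefore hold exactly.

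In both cases, with probability $1-o(1)$, all but $L+L_0$ of the $Q$ times belong to complete $b'(t)$-cycles. This proves (c).

For (b), compare the play after $\rho$ with the process that uses the same draws but freezes every aspiration at $b$. That process is exchangeable, so in it $u_i-x$ has conditional mean zero. The two processes agree until a near tie. Together with (a), this proves (b). ∎

**Lemma 6.3** *Whp, $D(t)\le N^{-0.8}$ for all $t\le\zeta$. In Case I, whp $\zeta\le C/\varepsilon$. In Case II, whp $\bar a(t)\ge b_*-2h$ for all $t\le\zeta$, and $\bar a(t)\le b_*+2h$ for $C/\varepsilon\le t\le\zeta$.*

**Proof.** Suppose that $Y_t$ is bounded and determined by time $t+Q$. Along each residue class modulo $Q$, the variables $Y_t-E_tY_t$ are martingale differences. For deterministic weights with $\sum_t\omega_t^2\le2\varepsilon$, Azuma's inequality and (1) give
$$P\Big[\Big|\sum_t\omega_t(Y_t-E_tY_t)\Big|>N^{-0.9}\Big]\le Ce^{-N^{1.2}/C}. \tag{7}$$
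We apply (7) to $e^{O(N)}$ sums, so whp none of them exceeds $N^{-0.9}$.

*The mean.* We have $\bar a(t+1)-\bar a(t)=\varepsilon((1-k)x(t)-\bar a(t))$. Replacing $x(t)$ by the average of its next $Q$ values changes a sum over an interval by $O(Q)$. Hence, for $t_1<t_2\le\zeta$ with $t_2-t_1\le1/\varepsilon$,
$$\bar a(t_2)-\bar a(t_1)=\varepsilon\sum_{t_1\le t<t_2}\big(\Gamma_t-\bar a(t)\big)+O(N^{-0.9}). \tag{8}$$
By Lemma 6.1, the atypical times contribute $O(N^{-0.9})$.

By upper semicontinuity there is $\gamma\in(0,h/2)$ with $b-g(b)\ge3\gamma$ for all $b\ge b_*+h/2$. Choose $Q$ so that the errors in Lemma 6.2(c) are below $\gamma$. Concatenating (8), we find that on any interval before $\zeta$ on which $\bar a\ge b_*+h$,
$$\bar a(t_2)-\bar a(t_1)\le-\tfrac\gamma2\varepsilon(t_2-t_1)+CN^{-0.9}. \tag{9}$$
So by time $C/\varepsilon$, either $\zeta$ has occurred or $\bar a$ has fallen below $b_*+h$. This proves the claim for Case I.

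In Case II, (9) rules out a later rise from $b_*+h$ to $b_*+2h$. On $[b_*-2h,b_*-h]$ we have $g=b_*$ and no delicate times, so the typical summands in (8) are at least $\gamma$. This rules out a fall below $b_*-2h$.

In both cases, all delicate times before $\zeta$ belong to the first descent. By (9), there are at most $Cw/\varepsilon$ of them.

*The spread.* Since the initial aspirations are equal,
$$a_i(t)-\bar a(t)=-k\varepsilon\sum_{s<t}\lambda^{t-1-s}\big(u_i(s)-x(s)\big).$$
The first $L$ terms contribute $O(\varepsilon)$. To the rest, apply (7) with $Y_s=u_i(s+L)-x(s+L)$, and then Lemmas 6.1 and 6.2(b). For $t\le\zeta$ this gives
$$D(t)+\tfrac1N\le CN^{-0.9}+C\varepsilon\sqrt N\sum_{s<t,\ s\text{ delicate}}\big(D(s)+\tfrac1N\big).$$
Gronwall's inequality yields $D(t)\le CN^{-0.9}e^{C\sqrt Nw}=N^{-0.9+o(1)}$. ∎

**Theorem 6.1** *Under the assumptions of Section 3, suppose that $c>c_*$ or that the game is regular. Put $\hat c=\max(c,c_*)$. Then whp the agents reach an agreement, and*
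$$N^{-1}\log\tau\to\hat c\quad\text{in probability}.$$
*If the maximizer $j$ in $B(\hat c)$ is unique, then whp the largest final contribution is $j$. The empirical distribution of the final contributions then converges in probability to $\pi_{j,\hat c}$, and the final average reward converges to $y_j(\hat c)/M$.*

**Proof.** Let $c'>0$ and $b<B(c')$. By Lemmas 6.2(a) and 5.3, a typical time $t<\zeta$ with $\bar a(t)\le b$ is followed by agreement within $K+L$ steps with conditional probability at least $\frac12e^{-c''N}$, for some $c''<c'$. Select such times successively, more than $K+L$ steps apart. Whp at most $Ne^{c''N}$ are selected. With Lemma 6.1, it follows that whp every interval before $\zeta$ on which $\bar a\le b$ has length at most
$$CN^2e^{c''N}+o(1/\varepsilon). \tag{10}$$

In Case I, take $c'=c$ and $b=B(c)-h$. Then (10) is $o(1/\varepsilon)$, which is too short for $\bar a$ to fall to $B(c)-2h$. By Lemma 6.3, whp $\zeta=\tau\le C/\varepsilon$ and $\bar a(\tau)\ge B(c)-2h$. At an agreement, $\bar a\le(1-k)x\le M(1-k)$. Since $a(0)>M(1-k)$, we also have $\tau\ge1/(C\varepsilon)$.

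In Case II, take $c'=c_*+\delta$ with $0<\delta<1$, and take $h$ so small that $b=b_*+2h<B(c')$. By Lemma 6.3 and (10), whp $\zeta=\tau\le e^{c'N}$ and $\bar a(\tau)\ge b_*-2h$.

Now let $h$ and $\delta$ tend to zero. In both cases, whp $\tau\le e^{\hat cN+o(N)}$, $\tau\le\sigma$, and every aspiration at time $\tau$ is at least $B(\hat c)-o(1)$. An agent making the largest final contribution $J$ is satisfied, so
$$x(\tau)\ge kJ+B(\hat c)-o(1). \tag{11}$$
In Case II we have $B(c')<B(c_*)$ for every $c'<c_*$, so (6) and (11) exclude $\tau\le e^{c'N}$. This completes the proof of the time estimate.

Applying (6) with $c'=\hat c$ gives $B(\hat c)-o(1)\le y_J(\hat c)-kJ$. Thus $J=j$ whp, and $x(\tau)\to y_j(\hat c)$. If $y_j(\hat c)=j$, the empirical distribution $\mu$ tends to the point mass at $j$, as required.

Otherwise, put $\beta=\beta_j(\hat c)$ and $\pi=\pi_{j,\hat c}$, and fix $v_0\le j$. For $|s|\le\beta$, the function $f(v)=\beta v+s\mathbf 1\{v=v_0\}$ is nondecreasing. Lemma 5.2 gives, whp,
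$$\beta x(\tau)+s\mu(v_0)\le\hat c+\Lambda_j(\beta)+\log\big(1+(e^s-1)\pi(v_0)\big)+o(1).$$
Since $\beta x(\tau)\to\hat c+\Lambda_j(\beta)$, we get $s\mu(v_0)\le s\pi(v_0)+O(s^2)+o(1)$. Taking $s$ small, with both signs, proves that $\mu(v_0)\to\pi(v_0)$. ∎

### 6.3 Solution Quality and Convergence Time

By (4), Theorem 6.1 applies to every game once $B(c)\ge(1-k)M/2$. In particular, $\overline R\to1$ whenever $c\ge\log(M+1)$, and in all other cases covered by the theorem $\overline R$ stays bounded away from $1$.

Pareto efficiency is cheaper than full cooperation. When the theorem gives a limit law, Lemma 3.1 shows that the agreement is whp efficient if that law gives the action $M$ mass greater than $1-k$. It is whp dominated if the mass is less than $1-k$.

The following corollaries make the hypotheses explicit in three families of games.

**Corollary 6.1 (Weak temptation)** *If $k\le1/(2M+3)$, then $c_*=0$. For every $c>0$ the final average reward converges to $y_M(c)/M$, which tends to $\frac12$ as $c\downarrow0$.*

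**Proof.** We show that $g(b)<b$ for all $b>b_0$. It suffices to consider $b\le(1-k)M/2$. Then $0\le\theta_1<M$, and
$$x_2=\frac M2-\frac{(M-\theta_1)(\theta_1+1)}{2(M+1)}\le\frac M2-\frac M{2(M+1)}<b_0.$$
So the cycle has length two, and $g(b)\le(1-k)\big(\frac M2-\frac M{4(M+1)}\big)\le b_0$. Thus $b_*=b_0$ and $c_*=0$. The cap is $M$ by Lemma 4.1. ∎

**Corollary 6.2 (Strong temptation)** *Fix $M$ and $c\ge\log2$, and put $j=\min(M,\lfloor e^c\rfloor-1)$. For every fixed $k$ sufficiently close to $1$, whp all but $o(N)$ agents end up contributing exactly $j$, and nobody contributes more.*

**Proof.** We have $y_i(c)=i$ for $i\le j$, and $y_i(c)<i$ for $j<i\le M$. For $k$ near $1$ the cap is therefore $j$, and $B(c)=j(1-k)$. It remains to show that $b_*<1-k$.

For $k\ge\frac34$, (3) gives $x_m\le x_m/(2k)+Mq_m$, and so $x_m\le3Mq_m$, for $m<n$. Hence $\sum_{m\le n}x_m\le4M^2$. Also $b\ge x_n\ge p_n(M)\ge(M+1)^{-n}$. For $k$ near $1$, every cycle with $b\le(1-k)M/2$ thus has $n>4M^2$, which gives $g(b)<1-k$. ∎

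The temptation need not be extreme for a cap to appear. Take $M=2$ and $k=0.9$, for which $c_2\approx0.764$. For $\log2\le c<c_2$, the theorem applies by (4), almost everybody gives one unit, and $\overline R\to\frac12$. As $c$ passes $c_2$, the limiting reward jumps to $0.95$.

**Corollary 6.3 (Two actions)** *Let $M=1$ and $k>\frac15$. Let $n$ be the least positive integer with $(1-k)(2^n-1)\ge n$, and suppose that the inequality is strict. Then the game is regular. For every $c\ge0$, the final fraction of cooperators converges to $\max(y_1(c),x_*)$, where*
$$x_*=k+(1-k)\frac{1-2^{-n}}n,\qquad c_*=\log2+x_*\log x_*+(1-x_*)\log(1-x_*).$$

**Proof.** For $b>b_0$, cooperators are never satisfied in a cycle, so $x_m=2^{-m}$ and the critical values are powers of $\frac12$. For $b>b_0$ in $[2^{-m},2^{1-m})$ we have $g(b)=(1-k)(1-2^{-m})/m$. This is at least $2^{-m}$ exactly when $(1-k)(2^m-1)\ge m$.

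Hence $b_*=(1-k)(1-2^{-n})/n$, provided that this number exceeds $b_0$. For $n=2$ the proviso is $k>\frac15$. For $n=3$ it is $k>\frac5{17}$, which holds because $k>\frac13$. For $n\ge4$ we have $b_0=0$. Finally, $b_*$ lies strictly between $2^{-n}$ and $2^{1-n}$, and $0<b_*/(1-k)<1$. So the game is regular, the cap is $1$, and $y_1(c_*)=k+b_*$. ∎

Strictness excludes only $k=\frac13,\frac47,\frac{11}{15},\dots$. At $k=0.6$, a value used in the experiments of Stimpson and Goodrich, we get $n=4$ and $c_*\approx0.077$. For every $c\le c_*$, the unscaled aspirations stall near $15/64$. After time $e^{c_*N+o(N)}$, the group then locks in an agreement in which a fraction $111/160+o(1)$ cooperate. That agreement is Pareto efficient, even if $1-\lambda$ is only $N^{-3}$.

## 7. Discussion

We have determined the tradeoff between quality and speed for large groups of satisficing agents with a common initial aspiration, for every game when $c>c_*$ and for regular games at every $c$. One asymmetry drives the result. While aspirations are close together, a low contributor is never dislodged unless all higher contributors are dislodged too. High draws are thus discarded at no cost, which makes capped agreements easy to find. The same asymmetry lowers the rewards earned during the search, which determines where aspirations stall.

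Our results do not cover $c\le c_*$ in games that are not regular. In particular, if $b_*$ is critical, the group may stay where the differences between aspirations are amplified, and we do not know whether it then splits into classes. Nor do we treat a fixed learning rate or widely dispersed initial aspirations. The simulations of Stimpson and Goodrich have both features, so Corollary 6.1 agrees with the decline toward one half that they observed but does not prove it for their setting.
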